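# Sharp Coverage Bounds for Conformal Prediction with Estimated Weights Under Covariate Shift with Posterior Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In applications of weighted conformal prediction, the likelihood ratio between the target and source domains is rarely known. When only source data are used for calibration, an estimate with total variation error $\epsilon$ costs at most $\epsilon$ in coverage. Wang and Qiao (2025) proposed to calibrate on the source data and $n$ labeled target points together. For this pooled classifier, the existing argument gives a bound that becomes vacuous as $n$ grows. In this article, we study its worst-case coverage. With one source, we prove that the loss is at most $\epsilon$ for all sample sizes, and that this is sharp. With two sources, the guarantee fails in two ways. A small error in the target weights can cost nearly $2\epsilon$. An error in the weights of a source of size $m_2$ can cost $m_2\epsilon/(n+1)$, which can drive the coverage to zero. We prove matching bounds for any number of sources. Finally, we show that no procedure with the pooled convergence rate can be asymptotically more robust to small errors.

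## 1 INTRODUCTION

A classifier is often deployed in a population from which few labeled examples are available, while related populations supply many. Conformal prediction (Vovk et al., 2005) returns a set of labels with a prescribed coverage rate, provided that the calibration and test data are exchangeable. Tibshirani et al. (2019) relaxed this requirement by weighting the calibration points with likelihood ratios.

Wang and Qiao (2025) applied this idea under *covariate shift with posterior drift* (**CSPD**; Scott, 2019). Their classifier, WCC-CSPD, places both source and labeled target points in the calibration set. They established coverage, and a convergence rate in the pooled sample size, when the class-conditional likelihood ratios are known. They also described an extension to several sources and left its analysis open.

In practice the ratios are estimated. For calibration on source data alone, Lei and Candès (2021) bounded the loss of coverage by the total variation error of the estimate. See Barber and Tibshirani (2025) for a general framework, Choi (2026) and Pournaderi (2026) for recent work on estimated weights with source calibration, and Ying et al. (2024) for other ways to combine sources. Chen et al. (2024) wrote down the pooled weights, but returned to source-only weights for their algorithm and its guarantee. Proposition 1 of Wang and Qiao (2025) asserts a bound for pooled weights by appeal to Lei and Candès (2021), but that argument does not extend to pooled data (Section 2.3). To our knowledge, no bound that is uniform in the number of target points has been proved.

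**Contributions.** We prove that, with one source, the Lei–Candès bound holds for the pooled classifier with the same constant (Theorem 1). With several sources, we improve the bound obtained from the joint law of the data by a factor of order $n+1$ (Theorem 2). We construct **CSPD** examples showing that the leading coefficients of both bounds are optimal (Theorem 3). In particular, the multi-source extension can lose essentially all coverage under an arbitrarily small error in one weight function. We then give a lower bound for every procedure that attains the pooled convergence rate (Theorem 4).

## 2 BACKGROUND

### 2.1 Notations and Settings

Write $[N]=\{1,\dots,N\}$ and let $d_{\rm TV}$ be the total variation distance. For a vector $u$, let $\|u\|=\frac12\sum_i|u_i|$. This equals $\sum_i(u_i)_+$ when the entries sum to zero.

**CSPD** means that, for each class $j$, the source posterior probability $\eta_{P,j}$ is a strictly increasing function of the target posterior probability $\eta_{Q,j}$. Our guarantees do not need this assumption. All our examples satisfy it, and hence also its generalization in Wang and Qiao (2025).

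Fix a class $j$ and a level $\alpha\in(0,1)$. The score $s=\hat\eta_{P,j}$ and the weight functions are fitted on data separate from the calibration set. We condition on those data, on the calibration labels, and on the test label being $j$, and we drop $j$ from the notation. The following independent points remain:

- $m_\ell$ calibration points from the class-conditional source law $P_\ell$, for $\ell=1,\dots,L$;
- $n$ calibration points and the test point $X_T$ from the class-conditional target law $P_0=Q$.

Put $m=\sum_{\ell\ge1}m_\ell$, $k=n+1$ and $N=m+k$, and call the points $X_1,\dots,X_N$.

The first source is the reference, so $\hat w_1\equiv1$. For $\ell\neq1$, a positive, $P_1$-integrable function $\hat w_\ell$ estimates $dP_\ell/dP_1$. Rescaling it does not affect the method, so we take $\mathbb E_{P_1}\hat w_\ell=1$. Define the *working laws* and their errors by

$$d\hat P_\ell=\hat w_\ell\,dP_1,\qquad \epsilon_\ell=d_{\rm TV}(P_\ell,\hat P_\ell),$$

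and write $\hat Q=\hat P_0$. Thus $\epsilon_1=0$. If $P_\ell\ll P_1$, then $\epsilon_\ell=\frac12\mathbb E_{P_1}|\hat w_\ell-dP_\ell/dP_1|$.

### 2.2 Weighted Conformal Classification

An *assignment* of points to domains is a vector $d\in\{0,\dots,L\}^N$ with $k$ entries equal to $0$ and $m_\ell$ entries equal to $\ell$ for each $\ell\ge1$. Its target set is $S=\{i:d_i=0\}$. A nonnegative array $W=(W_{\ell i})$ defines

$$\Pi(d)\propto\prod_{i=1}^N W_{d_i,i},\qquad \pi_i=\Pi(i\in S),$$

provided that some assignment has positive weight. We then call $W$ *admissible*. The inclusion probabilities $\pi_i$ sum to $k$.

WCC-CSPD uses $W_{\ell i}=\hat w_\ell(X_i)$. Its permutation weight for point $i$ is $\pi_i/k$, because all assignments arise from equally many permutations and the $k$ target positions are symmetric. Let

$$H(t)=\sum_{i=1}^N\pi_i\mathbf 1\{s(X_i)\le t\}.$$

Label $j$ is excluded when $p=H(s(X_T))/k$ is at most $\alpha$. The class-conditional miscoverage is

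$$\mathrm{err}=\mathbb P(p\le\alpha).$$

**Remark 1.** This is the rule of Tibshirani et al. (2019) applied to $-s$. The threshold printed in Wang and Qiao (2025) leaves the mass of the test point at $+\infty$, whereas the change of sign moves it to $-\infty$. A score falls below the printed threshold exactly when $p-\pi_T/k<\alpha$. For that rule, Theorems 1 and 2 hold with $1/k$ added to their upper bounds, and our examples lose at least as much coverage.

### 2.3 Coverage with Estimated Weights

The method is valid under the working laws. When $L=1$ and $n=0$, only the test point departs from them, so $\mathrm{err}\le\alpha+\epsilon_0$. This is the argument of Lei and Candès (2021). When $n>0$, all $k$ target points depart from the working laws, and the same argument gives only

$$\mathrm{err}\le\alpha+d_{\rm TV}(Q^k,\hat Q^k).$$

For any fixed $\hat Q\ne Q$, the last term tends to one. With several sources, a union bound gives

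$$\mathrm{err}\le\alpha+k\epsilon_0+\sum_{\ell\ge1}m_\ell\epsilon_\ell. \tag{1}$$

Proposition 1 of Wang and Qiao (2025) measures the error through the normalized weight of a single point. Read literally, that error is at most $1/(2k)$, and Theorem 3(a) below contradicts the claim. The natural reading is $\mathrm{err}\le\alpha+\epsilon_0$, which requires a new proof.

## 3 FINITE-SAMPLE PROPERTIES

### 3.1 One Source

Our arguments rest on the fact that the points compete for the $k$ target positions.

**Lemma 1.** Let $W$ be admissible.

(a) For $i\notin U\cup V$, the probability $\Pi(i\in S\mid U\subseteq S,\ V\cap S=\emptyset)$ is nonincreasing in $U$ and nondecreasing in $V$, among conditioning events of positive probability.

(b) Suppose that $W$ is positive, and let $B\subseteq[N]$. Put $\pi_i^{-B}=\Pi(i\in S\mid B\subseteq S)$ if $i\notin B$ and $|B|\le k$, and $\pi_i^{-B}=0$ otherwise. Then $\pi^{-B}$ does not depend on the columns in $B$, and

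$$\pi^{-B}\le\pi,\qquad \sum_i(\pi_i-\pi_i^{-B})\le|B|.$$

(c) If two admissible arrays differ in at most $b$ columns, their inclusion probabilities satisfy $\|\pi-\pi'\|\le b$.

Part (a) is a known property of random matchings (see Heilmann and Lieb, 1972; Choe et al., 2004). Appendix A includes a short proof of it, along with the proofs of all our results.

**Theorem 1.** Let $L=1$. For all distributions, scores, weight functions and sample sizes,

$$\mathrm{err}\le\alpha+\min\Big\{\epsilon_0,\ \frac m{n+1}\Big\}.$$

If the scores are almost surely distinct, then also $\mathrm{err}\ge\alpha-\epsilon_0-1/(n+1)$.

The theorem needs neither bounded weights nor absolute continuity. Averaging over the classes bounds the loss of marginal coverage by the class-averaged value of $\epsilon_0$.

A target point that departs from the working law can do harm twice. It may be missed itself, and it may shift the weights so that other target points are missed. Counting the two effects separately gives $2\epsilon_0$. To obtain the constant one, we bound the actual threshold by an auxiliary threshold that increases with the number of departing points. The inclusion probabilities of the remaining points decrease with that number, and a correlation inequality applies.

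Theorem 1 does not follow by comparison with source-only calibration. Section 5 shows that adding target points can make the coverage worse.

### 3.2 Multi-Source

For several sources, define

$$\Lambda=\frac1{n+1}\sum_{\ell=1}^Lm_\ell\epsilon_\ell.$$

**Theorem 2.** For every $L$, and for all distributions, scores, weight functions and sample sizes,

$$\mathrm{err}\le\alpha+2\epsilon_0+\Lambda+\min\Big\{2\Lambda,\ \frac3{\sqrt{n+1}}\Big\}.$$

The loss in (1) is $(n+1)(\epsilon_0+\Lambda)$. Theorem 2 removes the factor $n+1$, with constants that do not depend on $L$. The source errors are still multiplied by $m_\ell/(n+1)$, which is large in transfer learning. The next section shows that this is unavoidable.

## 4 ASYMPTOTIC PROPERTIES

### 4.1 Worst-Case Coverage

The suprema below are over binary classification problems in which every source satisfies **CSPD**, all likelihood ratios exist, and the score is the true source posterior.

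**Theorem 3.** Fix $\alpha,\epsilon\in(0,1)$.

(a) Let $L=1$ and $\epsilon_0\le\epsilon$. As $m+n\to\infty$,

$$\sup\mathrm{err}=\min\Big\{1,\ \alpha+\epsilon,\ \alpha+\frac m{n+1}\Big\}-o(1).$$

(b) Let $L=2$, $\epsilon_2=0$ and $\epsilon_0\le\epsilon\le(1-\alpha)/2$. With the supremum also taken over the sample sizes,

$$\sup\mathrm{err}\ge\alpha+2\epsilon-\epsilon^2/\alpha.$$

(c) Let $L=2$, $\epsilon_0=0$ and $\epsilon_2\le\epsilon$. For all $n\ge0$ and $m_1,m_2\ge1$,

$$\sup\mathrm{err}\ge\min\Big\{1,\ \alpha+\frac{m_2\epsilon}{n+1}\Big\}-7(m_2\epsilon)^{-1/3}.$$

Part (a) shows that Theorem 1 is asymptotically exact in every regime. The full loss $\epsilon$ can occur even when the source sample is only $\epsilon$ times as large as the target sample.

Letting $\epsilon\to0$ in (b) shows that the coefficient of $\epsilon_0$ in Theorem 2 cannot be reduced. This doubling requires both a second source and labeled target data, since for $n=0$ and $\Lambda=0$ the argument of Section 2.3 applies.

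Part (c) matches the term $\Lambda$ in Theorem 2 as $n\to\infty$. For fixed $n$ and $\epsilon$, it shows that the worst-case coverage tends to zero as the second source grows, although the target weights are exact.

### 4.2 A Lower Bound for All Procedures

Calibration on target data alone loses no coverage. The advantage of pooling, given in Theorem 2 of Wang and Qiao (2025), is accuracy. Let $\hat C$ be the set of $x$ at which label $j$ is included. Let $C=\{x:s(x)\ge t_\alpha\}$, where $t_\alpha$ is the lower $\alpha$-quantile of $s(X)$ under $Q$. For a known score, their conclusion takes the form

$$\mathbb P\big(Q(\hat C\triangle C)>\rho\big)\le\theta, \tag{2}$$

with $\rho=c\sqrt{\log(m+n)/(m+n)}$ and $\theta=(m+n)^{-r}$, for each $r>0$ and a constant $c$ depending on $r$.

We require (2) in just one *reference problem*. It has two equally likely classes on $[0,1]$. Class 1 is uniform and class 2 has density proportional to $e^{-x}$. The target equals the source, and the supplied weights are constant. For class 1, $C=[\alpha,1]$.

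**Theorem 4.** Let $L=1$, $n\ge1$, $\rho,\theta\in(0,1)$ and $v=\alpha(1-\alpha)$.

(a) Consider any procedure that observes $n$ target points of class 1. It may be randomized, and it may know the source law, the class priors and the law of class 2. Suppose that it satisfies (2) in the reference problem. Then for each $0<\epsilon\le v^2/4$ there is a **CSPD** target, with the same source and weights and with $\epsilon_0\le\epsilon$, on which its class-1 miscoverage is at least

$$\alpha+\min\Big\{\epsilon,\ \sqrt{\frac{v\log(1/\theta)}{4n}}\Big\}-2\rho-\theta^{1/3}.$$

(b) Let $\omega=1/k+\sqrt{\log(2/\theta)/(2n)}$. Modify WCC-CSPD to include label $j$ also when the target-only conformal p-value exceeds $\alpha+\omega$. The miscoverage is then always at most $\alpha+\min\{\epsilon_0,\omega\}$. Wherever WCC-CSPD satisfies (2), the modified classifier satisfies it with $2\theta$ in place of $\theta$.

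Take $\rho$ and $\theta$ as in Wang and Qiao (2025), with $r\ge3/2$. Every procedure with that accuracy then loses at least $(1-o(1))\epsilon$ in the worst case whenever $\epsilon\le v^2/4$ and

$$\sqrt{\frac{\log(m+n)}{m+n}}\ll\epsilon\le\sqrt{\frac{vr\log(m+n)}{4n}}.$$

In this range, Theorem 1 shows that WCC-CSPD is optimally robust, including the constant. For larger errors, (b) matches (a) in order. The change of measure behind (a) is in the spirit of Brown and Low (1996), and the modification in (b) is the guardrail idea of Bashari et al. (2025).

## 5 NUMERICAL EXAMPLES

The following values come from the formulas in Appendix A.5.

**Target labels can hurt.** Let $\alpha=0.01$ and $s(x)=x$ on $\{0,1,2\}$. Take $P_1\propto(1,1,\tau)$, $\hat Q=(0.04,0.2,0.76)$ and $Q=(0.05,0,0.95)$. Since $Q\le1.25\hat Q$, source-only calibration has miscoverage at most $0.0125$. For suitable $n$, $m$ and $\tau$, pooling raises the miscoverage above $0.049$ with the same weight function.

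**A second source can destroy coverage.** Let $\alpha=0.1$ and $n=99$. With one source of any size and a weight error of $0.01$, the coverage is at least $89\%$. Now take exact target weights and a second source of $20{,}000$ points whose weight error is at most $0.01$. By (7) with $\Lambda=2$ and $\beta=0.99$, the coverage can be below $4\%$.

## 6 CONCLUSION

We have determined how the coverage of pooled weighted conformal classification depends on errors in its weights. With one source, pooling preserves the Lei–Candès bound. With several sources, the permutation weights can amplify errors by the ratio of the source and target sample sizes. This supports the alternative, also suggested by Wang and Qiao (2025), of treating the sources as one mixture. Theorem 1 covers that approach when the source points are i.i.d. from the mixture. Our guarantees do not cover weights fitted on the calibration data, and the best coefficient of $\Lambda$ for bounded $n$ remains open.

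## A PROOFS

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form of Massart (1990). If $\Psi_n$ is the empirical distribution function of $n$ i.i.d. draws from $\Psi$, then $\mathbb P(\sup_t|\Psi_n(t)-\Psi(t)|>x)\le2e^{-2nx^2}$ for all $x>0$. Integration gives $\mathbb E\sup_t|\Psi_n(t)-\Psi(t)|\le1.5/\sqrt n$.

### A.1 Proof of Lemma 1

(a) Conditioning on $U\subseteq S$ and $V\cap S=\emptyset$ sets some entries of $W$ to zero. It therefore suffices to show that $\{i\in S\}$ and $\{i'\in S\}$ are nonpositively correlated for every admissible array and all $i\ne i'$. Let $Z_{ab}$ be the total weight of the assignments in which these events have indicators $a$ and $b$. We must show that $Z_{11}Z_{00}\le Z_{01}Z_{10}$.

Make $m_\ell$ copies of row $\ell$ for each $\ell\ge1$. Up to a constant multiplicity, assignments are matchings of all $m$ rows into the columns. The unmatched columns form $S$, and an unmatched column $c$ contributes the factor $W_{0c}$.

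Let $\mu$ be a matching that covers neither $i$ nor $i'$, and let $\mu'$ cover both. In the multigraph $\mu\cup\mu'$, every row has degree two and $i$ has degree one. The component of $i$ is thus an alternating path that starts with a $\mu'$-edge and ends at a column. Every column after $i$ is entered by a $\mu$-edge, so the path avoids $i'$.

Exchange the two matchings along this path. The first now covers $i$ but not $i'$, and the second covers $i'$ but not $i$. The multigraph is unchanged, so the product of the weights is unchanged and the operation can be reversed. This injection proves the inequality.

(b) The case $|B|>k$ is immediate. Otherwise, given $B\subseteq S$, the columns in $B$ contribute a common factor, which cancels. Part (a) gives $\pi^{-B}\le\pi$, and the entries of $\pi^{-B}$ sum to $k-|B|$.

(c) Positive arrays that differ only on $B$ have the same $\pi^{-B}$. Hence

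$$\|\pi-\pi'\|=\sum_i(\pi_i-\pi_i')_+\le\sum_i(\pi_i-\pi_i^{-B})\le|B|.$$

For admissible arrays, add $\delta$ to every entry and let $\delta\downarrow0$. ∎

### A.2 A Coupling

Generate the data by drawing a uniform assignment $d$, then independent points $X_i\sim P_{d_i}$, and then $T$ uniformly from $S$. Let $R=\{i:H(s(X_i))\le k\alpha\}$. Then

$$k\cdot\mathrm{err}=\mathbb E|S\cap R|,\qquad \sum_{i\in R}\pi_i\le k\alpha. \tag{3}$$

We construct the points in three stages. Let $q$ and $\hat q$ be densities of $Q$ and $\hat Q$ with respect to a common measure.

1. Given $d$, draw independent $\tilde X_i\sim\hat P_{d_i}$. Flag every index, source or target, independently with probability $(1-q/\hat q)_+(\tilde X_i)$. Let $F$ be the flagged set, $B=S\cap F$ and $b=|B|$.
2. Independently draw i.i.d. points $A_1,\dots,A_k$ with density $(q-\hat q)_+/\epsilon_0$, or with any density if $\epsilon_0=0$. Replace the points indexed by $B$, in order, with $A_1,\dots,A_b$. Call the result $X'$.
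3. For each source index, independently obtain $X_i$ from $X_i'$ by a maximal coupling of $\hat P_{d_i}$ and $P_{d_i}$. For target indices put $X_i=X_i'$. Let $B'=\{i:X_i\ne X_i'\}$.

Given $d$, the pairs $(X_i',X_i)$ are independent with laws determined by $d_i$, and $X$ has the true law. Moreover, $\mathbb Eb=k\epsilon_0$ and $\mathbb E|B'|=k\Lambda$. Let $\tilde\pi,\pi',\pi$ be the inclusion probabilities that the method computes from $\tilde X,X',X$.

Put $\mathcal G=\sigma(\tilde X,F,A_1,\dots,A_k)$. Given $\tilde X$, the flags and the $A_l$ are independent of $d$. By Bayes' formula, the conditional law of $d$ given $\mathcal G$ is the law $\tilde\Pi$ computed from $\tilde X$. In particular,

$$\mathbb P(i\in S\mid\mathcal G)=\tilde\pi_i. \tag{4}$$

### A.3 Proof of Theorem 1

Here $X=X'$. For a finite collection $I$ of points and $r\le|I|$, let $\pi_i(I,r)$ be the inclusion probability of $i$ in an $r$-subset drawn with probability proportional to the product of its $\hat w_0$-values. Lemma 1(a) has two consequences.

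**(F1)** For fixed $r$, adding $a$ points to $I$ increases none of the old inclusion probabilities, and lowers their sum by at most $a$. Indeed, the old law is the new law conditioned to avoid the added points, and those points have total inclusion probability at most $a$.

**(F2)** $\pi_i(I,r)$ is nondecreasing in $r$. To see this, add one point and draw an $r$-subset. Conditioning that point to be included gives $\pi_i(I,r-1)$, and conditioning it to be excluded gives $\pi_i(I,r)$.

*Step 1: an auxiliary mass function.* For $t\in[-\infty,\infty)$ and $0\le r\le k$, let $I(t,r)$ consist of all $N$ points $\tilde X_i$ together with those $A_l$, $l\le r$, for which $s(A_l)>t$. Let $a(t,r)$ be the number of these $A_l$. Define

$$M(t,r)=\sum_{i\in[N]\setminus F}\pi_i\big(I(t,r),k\big)\,\mathbf 1\{s(\tilde X_i)\le t\}.$$

By (F1), $M(t,r)$ is nonincreasing in $r$, and

$$M(t,0)\le M(t,r)+a(t,r). \tag{5}$$

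We claim that $M(t,b)\le H(t)$. Start from the actual data, which consist of $\tilde X_i$ for $i\notin B$ and of $A_1,\dots,A_b$. Call an actual point *low* if its score is at most $t$. The low points have total inclusion probability $H(t)$.

First add back the points $\tilde X_i$, $i\in B$, without counting them as low. By (F1), the total of the low points does not increase. Next delete the low points among $A_1,\dots,A_b$. By (F1), the inclusion probability of each point that is not low does not decrease. All inclusion probabilities sum to $k$, so the total of the low points again does not increase. The collection is now $I(t,b)$, and every point counted in $M(t,b)$ is low. This proves the claim.

*Step 2: a monotone threshold.* Let $\mathcal T$ consist of $-\infty$ and the scores of $\tilde X_1,\dots,\tilde X_N,A_1,\dots,A_k$. Put

$$t_r=\max\{t\in\mathcal T:M(t,r)\le k\alpha\}.$$

The sequence $t_0,\dots,t_k$ is $\mathcal G$-measurable and nondecreasing. By the claim, every $i\in R$ has $s(X_i)\le t_b$. The actual target points are the unflagged $\tilde X_i$ with $i\in S$, together with $A_1,\dots,A_b$. Therefore

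$$|S\cap R|\le\sum_{i\notin F}\mathbf 1\{i\in S\}\mathbf 1\{s(\tilde X_i)\le t_b\}+b-a(t_b,b). \tag{6}$$

*Step 3: a correlation inequality.* Given $\mathcal G$ and $b$, the set $S\setminus F$ is a product-weighted $(k-b)$-subset of the unflagged points. By (F2), for $i\notin F$, the probability $\nu_i(b)=\mathbb P(i\in S\mid\mathcal G,b)$ is nonincreasing in $b$. By (4), its mean given $\mathcal G$ is $\tilde\pi_i$.

The indicator $\mathbf 1\{s(\tilde X_i)\le t_b\}$ is nondecreasing in $b$. Oppositely monotone functions of one random variable have nonpositive covariance. Hence the conditional mean of the sum in (6) satisfies

$$\begin{aligned}
\sum_{i\notin F}\mathbb E\big[\nu_i(b)\mathbf 1\{s(\tilde X_i)\le t_b\}\mid\mathcal G\big]
&\le\sum_{i\notin F}\tilde\pi_i\,\mathbb P\big(s(\tilde X_i)\le t_b\mid\mathcal G\big)\\
&=\mathbb E[M(t_b,0)\mid\mathcal G]\\
&\le k\alpha+\mathbb E[a(t_b,b)\mid\mathcal G].
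\end{aligned}$$

The last line uses (5) and the definition of $t_b$. Substituting in (6), the terms $a(t_b,b)$ cancel, and $\mathbb E|S\cap R|\le k\alpha+k\epsilon_0$. By (3), $\mathrm{err}\le\alpha+\epsilon_0$.

*Step 4: the remaining claims.* Since $\sum_{i\in S}(1-\pi_i)=\sum_{i\notin S}\pi_i\le m$, (3) also gives $|S\cap R|\le k\alpha+m$.

Let $p^-$ be the p-value for the score $-s$. Without ties, $p+p^-=1+\pi_T/k$. Thus $p>\alpha$ implies $p^-\le1-\alpha+1/k$. By the upper bound just proved, this event has probability at most $1-\alpha+1/k+\epsilon_0$. ∎

### A.4 Proof of Theorem 2

*Step 1: errors in the target weights.* Let $\mathbf 1_S$ be the indicator vector of $S$, and put $g=\mathbb E[\mathbf 1_S\mid\mathcal G,B]$. For $i\notin F$, Lemma 1(a) gives

$$g_i=\tilde\Pi\big(i\in S\mid B\subseteq S,\ (F\setminus B)\cap S=\emptyset\big)\ge\tilde\pi_i^{-B}.$$

The data $X'$ and $\tilde X$ agree outside $B$, so $(\pi')^{-B}=\tilde\pi^{-B}$. By Lemma 1(b),

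$$\|\pi'-g\|\le\sum_i(\pi_i'-\tilde\pi_i^{-B})+\sum_i(\tilde\pi_i^{-B}-g_i)_+\le b+\sum_{i\in F}\tilde\pi_i.$$

By (4), both terms on the right have mean $k\epsilon_0$. Put $g^{(0)}=\mathbb E[\mathbf 1_S\mid X']$. Since $X'$ is determined by $\mathcal G$ and $B$, Jensen's inequality gives

$$\mathbb E\|\pi'-g^{(0)}\|\le2k\epsilon_0.$$

*Step 2: errors in the source weights.* Let $\mathcal F_i=\sigma(X',X_1,\dots,X_i)$, $g^{(i)}=\mathbb E[\mathbf 1_S\mid\mathcal F_i]$ and $D_i=g^{(i)}-g^{(i-1)}$.

By Bayes' formula, $g^{(i)}$ is almost surely the vector of inclusion probabilities of an admissible array. For $c\le i$, column $c$ lists the densities of $(X_c',X_c)$ under the $L+1$ domains. For $c>i$, it lists the densities of $X_c'$. Successive arrays differ in one column, so $\|D_i\|\le1$ by Lemma 1(c).

On the event $\{X_i=X_i'\}$, the increment $D_i$ equals an $\mathcal F_{i-1}$-measurable vector. Together with $\mathbb E[D_i\mid\mathcal F_{i-1}]=0$, this gives

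$$\begin{aligned}
\mathbb E\big[\|D_i\|\mathbf 1\{i\notin B'\}\mid\mathcal F_{i-1}\big]
&=\big\|\mathbb E[D_i\mathbf 1\{i\notin B'\}\mid\mathcal F_{i-1}]\big\|\\
&=\big\|\mathbb E[D_i\mathbf 1\{i\in B'\}\mid\mathcal F_{i-1}]\big\|\\
&\le\mathbb P(i\in B'\mid\mathcal F_{i-1}).
\end{aligned}$$

Thus $\mathbb E\|D_i\|\le2\mathbb P(i\in B')$, and $\mathbb E\|g^{(N)}-g^{(0)}\|\le2k\Lambda$. Lemma 1(c) also gives $\mathbb E\|\pi-\pi'\|\le k\Lambda$. Since $R$ is $\mathcal F_N$-measurable, (3) yields

$$k\cdot\mathrm{err}=\mathbb E\sum_{i\in R}g_i^{(N)}\le k\alpha+\mathbb E\|g^{(N)}-\pi\|\le k(\alpha+2\epsilon_0+3\Lambda).$$

*Step 3: the bound for large $n$.* Let $\Gamma(t)=|\{i\in S:s(X_i)\le t\}|$, and define $\tilde\Gamma$ and $\tilde H$ in the same way from $\tilde X$. Taking $t$ to be the largest score in $R$, or $-\infty$ if $R$ is empty, shows that

$$|S\cap R|\le k\alpha+\sup_t\big(\Gamma(t)-H(t)\big).$$

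Only $b$ target points were replaced, so $|\Gamma-\tilde\Gamma|\le b$. By Lemma 1(b), both $H(t)$ and $\tilde H(t)$ exceed $\sum_i\pi_i^{-(B\cup B')}\mathbf 1\{s(X_i)\le t\}$ by an amount in $[0,b+|B'|]$. Hence $|H-\tilde H|\le b+|B'|$.

Let $\Psi$ be the distribution function of the score under $\hat Q$. The DKW inequality gives $\mathbb E\sup_t|\tilde\Gamma(t)-k\Psi(t)|\le1.5\sqrt k$. Since $\tilde H(t)=\mathbb E[\tilde\Gamma(t)\mid\tilde X]$, the same bound holds for $\tilde H$. Combining these estimates,

$$\mathbb E|S\cap R|\le k\alpha+2k\epsilon_0+k\Lambda+3\sqrt k.$$

Steps 2 and 3 give the two terms of the minimum. ∎

### A.5 Proof of Theorem 3

Each example is supported on a finite set of integers, with $s(x)=x$. To realize it as a classification problem, choose a strictly increasing function $\eta$ with values in $(0,1)$. Give domain $\ell$ the covariate law proportional to $P_\ell/\eta$ and the class-1 posterior $\eta$. Its class-1 law is then $P_\ell$, **CSPD** holds, and $\eta$ orders the points as $s$ does.

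Below, $J_x$ is the number of target points at $x$, including the test point. For every $x$,

$$\mathrm{err}\ge\mathbb P\big(X_T\le x,\ H(x)<k\alpha\big).$$

**(a)** The upper bound is Theorem 1. For the lower bound, pass to a subsequence on which $m/k\to\kappa\in[0,\infty]$, and fix $\beta\in(0,\alpha)$.

If $\kappa=\infty$, work on $\{0,1\}$ with $\hat w_0\equiv1$, $P_1(0)=\beta$ and $Q(0)=\min\{1,\beta+\epsilon\}$. Then $H(0)/k$ is the proportion of zeros among all $N$ points, which tends to $\beta$ in probability. Thus $\mathrm{err}\ge Q(0)-o(1)$. Let $\beta\uparrow\alpha$.

If $\kappa<\infty$, then $k\to\infty$. Fix $\xi\in(0,1)$ and put $\delta=(1-\xi)\min\{\epsilon,\kappa,1-\alpha\}$. On $\{0,1,2,3\}$ take

$$P_1\propto(\tau,\tau,\tau,1),\qquad \hat w_0\propto\Big(\tau^2,\frac\beta\tau,\frac{1-\beta}\tau,\tau\Big),\qquad Q=(\delta,\beta,1-\beta-\delta,0).$$

Let $\tau\downarrow0$ with the sample sizes fixed. Then $\hat Q\to(0,\beta,1-\beta,0)$, so $\epsilon_0\to\delta<\epsilon$. With probability tending to one, all source points are at 3. The dominant $k$-subsets contain all points at 1 and 2, then as many points at 3 as possible, and only then points at 0. Hence

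$$H(1)\to J_1+(J_0-m)_+.$$

Divided by $k$, this limit tends to $\beta$ in probability along the subsequence. Choosing $\tau$ small enough for each sample size gives $\mathrm{err}\ge\beta+\delta-o(1)$. Let $\beta\uparrow\alpha$ and $\xi\downarrow0$.

In (b) and (c), we first specify laws with zero entries. We then mix every true and working law with the uniform law, which receives weight $\tau$. This makes all ratios positive and finite and multiplies every $\epsilon_\ell$ by $1-\tau$. Rescaling a column does not affect $\Pi$, so we may use $W_{\ell i}=\hat P_\ell(\{X_i\})$.

**(b)** Let $\zeta^*$ be the positive root of $\zeta^2=\alpha(\zeta+\epsilon)$. From $\zeta^*=\alpha+\alpha\epsilon/\zeta^*$ we obtain

$$\alpha+\epsilon\ \ge\ \zeta^*\ \ge\ \alpha+\frac{\alpha\epsilon}{\alpha+\epsilon}\ \ge\ \alpha+\epsilon-\frac{\epsilon^2}\alpha.$$

Fix $0<\zeta<\zeta^*$, so that $\zeta+\epsilon<1$. On $\{0,1,2,3\}$ take

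$$P_1=(\tfrac12,0,\tfrac12,0),\qquad P_2=\hat P_2=(0,\tfrac12,0,\tfrac12),$$

$$Q=(\epsilon,\zeta,1-\epsilon-\zeta,0),\qquad \hat Q=(0,\zeta,1-\epsilon-\zeta,\epsilon).$$

Consider first $\tau=0$, and let $m_1,m_2\to\infty$ with $k$ fixed. The array is admissible if source 1 has at least $k$ points at 2, an event whose probability tends to one. Every assignment of positive weight places no target position at 0 and exactly $J_1$ in $\{1,3\}$.

Let $n_x$ count all points at $x$. Under $\Pi$, the probability that $i$ target positions lie at 1 is proportional to

$$\binom{n_1}{i}\binom{n_3}{J_1-i}\zeta^i\epsilon^{J_1-i}.$$

Since $n_1/m_2$ and $n_3/m_2$ tend to $1/2$, this law tends to $\mathrm{Bin}(J_1,\zeta/(\zeta+\epsilon))$. Thus $H(1)\to J_1\zeta/(\zeta+\epsilon)$ in probability. Divided by $k$, this limit tends to $\zeta^2/(\zeta+\epsilon)<\alpha$ as $k\to\infty$.

We can therefore fix sample sizes for which, with probability arbitrarily close to one, the array is admissible and $H(1)<k\alpha$. The data law is continuous in $\tau$, and $\pi$ is continuous at admissible arrays. For small $\tau>0$, the miscoverage is thus at least $\epsilon+\zeta$, up to an arbitrarily small error. Let $\zeta\uparrow\zeta^*$.

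The same calculation verifies the first example of Section 5. As $\tau\downarrow0$, no source point lies at 2 and all target points at 2 are selected. The remaining $J_0$ positions are divided between 0 and 1, and $H(0)\to J_0/6$ as $m\to\infty$. Finally, $J_0/(6k)\to1/120<\alpha$ as $k\to\infty$, while $Q(0)=0.05$.

**(c)** On $\{0,1\}$ take

$$P_1=(0,1),\qquad \hat P_2=(1,0),\qquad P_2=(1-\epsilon,\epsilon),\qquad Q=\hat Q=(\beta,1-\beta).$$

Put $\Lambda=m_2\epsilon/k$ and let $0<\beta<\min\{1,\alpha+\Lambda\}$. At $\tau=0$, the number of points of source 2 at 1 is $E\sim\mathrm{Bin}(m_2,\epsilon)$, and the data contain $m_2-E+J_0$ zeros.

For small $\tau$, an assignment incurs a factor of order $\tau$ for each zero assigned to source 1 and for each one assigned to source 2. The assignments with the fewest such factors dominate. If $J_0\ge E$, they have none and assign $J_0-E$ zeros to the target. If $J_0<E$, they assign every zero to source 2. Hence $H(0)\to(J_0-E)_+$ as $\tau\downarrow0$.

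The variable $J_0-E$ has mean $k(\beta-\Lambda)$ and variance at most $k(1+\Lambda)$. By Chebyshev's inequality,

$$\liminf_{\tau\downarrow0}\mathrm{err}\ \ge\ \beta-\mathbb P(J_0-E\ge k\alpha)\ \ge\ \beta-\frac{1+\Lambda}{k(\alpha+\Lambda-\beta)^2}. \tag{7}$$

Take $\xi=(k\Lambda)^{-1/3}$ and $\beta=\min\{1,\alpha+\Lambda\}-\xi$. The claim is trivial if $\beta\le0$, so assume $\beta>0$, which implies $\xi<1$. If $\Lambda\le2$, the last term of (7) is at most $3/(k\xi^2)\le6\xi$. If $\Lambda>2$, then $\alpha+\Lambda-\beta\ge\Lambda/2$, and the term is at most $6/(k\Lambda)\le6\xi$. ∎

### A.6 Proof of Theorem 4

(a) Define

$$h(x)=\begin{cases}2(\alpha-x)/\alpha^2,&x\le\alpha,\\ 2(\alpha-x)/(1-\alpha)^2,&x>\alpha.\end{cases}$$

Then $\int_0^\alpha h=1=-\int_\alpha^1h$ and $\int_0^1h^2=4/(3v)$. Also, $|h|\le2/v$, and $h$ is Lipschitz with constant $2/v^2$.

Let $\delta$ be the minimum in the statement. Change only the target density of class 1, to $1+\delta h$. Since $\delta\le v^2/4$, this density lies in $[7/8,9/8]$, and $\epsilon_0=\delta$. The source log-odds are $x$ plus a constant. The target log-odds are $x+\log(1+\delta h(x))$ plus a constant, with derivative at least $3/7$ almost everywhere. Both are strictly increasing, so **CSPD** holds.

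Let $\mathcal E$ be the event that $\hat C\triangle C$ has Lebesgue measure greater than $\rho$, where $C=[\alpha,1]$. It has probability at most $\theta$ in the reference problem. By the Cauchy–Schwarz inequality, its probability under the new target is at most

$$\Big\{\theta\Big(1+\frac{4\delta^2}{3v}\Big)^n\Big\}^{1/2}\le\{\theta\cdot\theta^{-1/3}\}^{1/2}=\theta^{1/3}.$$

The new class-1 law gives mass $\alpha+\delta$ to $[0,\alpha)$. Outside $\mathcal E$, it therefore gives mass at least $\alpha+\delta-2\rho$ to the complement of $\hat C$. Taking expectations proves (a).

(b) The modified classifier excludes $j$ only if both p-values are at most their respective levels. Theorem 1 and the validity of the target-only p-value give the bound on the miscoverage.

Let $\Psi$ be the distribution function of the score under $Q$, and let $\Psi_n$ be its empirical version on the target calibration points. The target-only p-value at $x$ is

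$$\frac{1+n\Psi_n(s(x))}{k}\le\frac1k+\Psi_n(s(x)).$$

By the DKW inequality, with probability at least $1-\theta$ this is at most $\omega+\Psi(s(x))$ for all $x$. On that event, every added point has $\Psi(s(x))>\alpha$ and so belongs to $C$. The modification then cannot increase $Q(\hat C\triangle C)$. ∎
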